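\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}

\def\HH{\mathcal H}
\def\DD{\mathcal D}
\def\RR{\mathbb R}
\def\TT{\mathbb T}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\newcommand{\la}{\lambda}
\newcommand{\fp}{\hat f}
\newcommand{\fbar}{\bar f}
\newcommand{\fz}{f_{\mathbf z,\la}}
\newcommand{\tx}{T_{\mathbf x}}
\newcommand{\hl}{h_{\mathrm{lin}}}
\newcommand{\LL}{\mathscr L^2}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Div}{\operatorname{Div}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title[Linearized stability almost everywhere]{Conditional Stability in Hilbert Scales Implies Linearized Stability Almost Everywhere}
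\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear statistical inverse problems whose forward operator is smooth and satisfies a conditional H\"older stability estimate. We prove that such an estimate, however small its exponent, passes to the derivative at almost every point in the sense of Gaussian measures. This is a converse of the linearization theorem of Stefanov and Uhlmann, and it needs no structural condition on the nonlinearity. For operators of class~$C^k$ we express the inherited exponent through~$k$ and the effective dimension, and we show that the dependence on~$k$ is sharp. There are two statistical consequences. Outside a null set, the linearization bounds the rate of every estimator. For almost every known background and sufficiently smooth perturbations of it, Tikhonov regularization from~$m$ samples is asymptotically linear and attains rates arbitrarily close to~$m^{-1/2}$. The usual use of a stability estimate with exponent~$s$ gives rates slower than~$m^{-s/2}$.
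\end{abstract}
\maketitle

\section{Introduction}
We consider the equation
\[
A(\fp)=\hat g
\]
for a nonlinear operator~$A$ between real separable Hilbert spaces~$\HH$ and~$\HH'$. The elements of~$\HH'$ are functions, and the data~$\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ are
\begin{equation}\label{model}
y_i=\hat g(x_i)+\varepsilon_i ,
\end{equation}
where the inputs are drawn from a probability measure~$\nu$. We write~$F(f)$ for~$A(f)$ regarded as an element of~$\LL(\nu)$, and~$\norm{\cdot}_\nu$ for the norm of that space.

Smoothness is measured in the Hilbert scale~$\HH_a$ of a positive operator~$L$. The norms~$\norm{f}_a=\norm{L^af}$ satisfy
\begin{equation}\label{interp}
\norm{f}_{(1-t)a+ta'}\le\norm{f}_a^{1-t}\norm{f}_{a'}^{t},\qquad 0\le t\le1 .
\end{equation}
Given an admissible set~$Q$ and an initial guess~$\fbar$, the Tikhonov estimator is
\begin{equation}\label{tik}
\fz\in\operatorname*{argmin}_{f\in Q\cap(\fbar+\HH_r)}\Big\{\frac1m\sum_{i=1}^m\norm{A(f)(x_i)-y_i}^2+\la\norm{f-\fbar}_r^2\Big\}.
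\end{equation}

Two kinds of hypothesis are used to analyse such problems. The first is a \emph{conditional stability estimate}
\begin{equation}\label{cse}
\norm{f-\fp}_{-p}\le\alpha\norm{F(f)-F(\fp)}_\nu^{s},\qquad f\in Q .
\end{equation}
It was used for regularization in~\cite{CY,EH,WH}, and for the model~\eqref{model} by Abhishake~\cite{Ab}, whose paper is our starting point. The second is a lower bound for the derivative, such as the \emph{link condition}
\begin{equation}\label{link}
\norm{h}_{-p}\le C\norm{F'(\fp)h}_\nu^{\sigma}\norm{h}_r^{1-\sigma},\qquad h\in\HH_r .
\end{equation}
Conditions on the derivative underlie~\cite{Ra,RBM}. In the Bayesian theory~\cite{Ni} both kinds appear as separate assumptions, the second under the name of gradient stability. The appeal of~\eqref{cse} is that it asks nothing of the derivative. However, one uses it by inserting a prediction error, and so the resulting rates are slower than~$m^{-s/2}$ for every source condition.

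Stefanov and Uhlmann~\cite{SU} proved that stability of the linearization implies conditional H\"older stability. The converse fails at individual points, as the map~$t\mapsto t^3$ shows. Further discrepancies between a problem and its linearization appear in~\cite[Appendix]{EKN}. Referring to these, Koch, R\"uland and Salo~\cite{KRS} note that the two kinds of instability are not directly related in general. A relation can be enforced by structural conditions on the nonlinearity, see~\cite{HS}. Without them, Taylor's formula turns~\eqref{cse} on a neighbourhood of~$\fp$ into~\eqref{link} only if~$s>1/2$, with~$\sigma=2s-1$. Symmetric differences reach~$s>1/3$ if the estimate holds for all pairs of nearby points.

We show that for smooth operators the converse holds for \emph{every}~$s>0$ at \emph{almost every} point. This is not a Sard theorem. Results of that type, such as~\cite{LRT}, measure critical values, whereas we measure points of the domain at which any one of infinitely many directions is too degenerate. Our main results are the following.
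\begin{itemize}
\item[-] For~$A\in C^\infty$, conditional H\"older stability and stability of the linearization are equivalent almost everywhere. Where they hold, the H\"older exponent tends to one as the perturbations become smoother (Theorem~\ref{thm.equiv}).
\item[-] For~$A\in C^k$, estimate~\eqref{cse} implies~\eqref{link} almost everywhere for all~$\sigma<(\gamma s-1)/(\gamma-1)$, where~$\gamma\le k$ is given in~\eqref{gamma} (Theorem~\ref{thm.main}). When~$\gamma=k$, neither this exponent nor the threshold~$s>1/k$ can be improved (Proposition~\ref{prop.sharp}).
\item[-] Almost everywhere, the estimator~\eqref{tik} converges at the rate~$m^{-r/(2r+2p_*+d)}$ if~$\fp-\fbar\in\HH_r$ and~$r$ is large. Here~$d$ is the dimension of the scale and~$p_*$ does not depend on~$r$ (Theorem~\ref{thm.tik}).
\item[-] Almost everywhere, the linearization gives a lower bound for the error of any estimator (Theorem~\ref{thm.lower}). Unlike the lower bound of~\cite{RBM}, this needs no factorization linking the derivatives at different points.
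\end{itemize}

Section~\ref{sec.not} fixes the setting. Section~\ref{sec.stab} contains the stability theorems and the examples. The statistical results are proved in Section~\ref{sec.rates}. The Appendix lists the standard bounds that we use.

\section{Notation and Assumptions}\label{sec.not}
The input space~$X$ is Polish and the output space~$Y$ is a real separable Hilbert space. We write~$\LL=\LL(X,\nu;Y)$. The singular values of an operator~$B$ are~$s_j(B)$, and~$\norm{B}_{S_q}^q=\sum_js_j(B)^q$. An operator norm carries no subscript.

\begin{assumption}[Hilbert scale]\label{ass.L}
There is an orthonormal basis~$(e_j)$ of~$\HH$ with~$Le_j=\ell_je_j$, where~$1\le\ell_1\le\ell_2\le\cdots$ and~$\ell_j\asymp j^{1/d}$ for some~$d>0$.
\end{assumption}
Sobolev scales in dimension~$d$ are the model case. We put~$V_N=\operatorname{span}\{e_1,\dots,e_N\}$.

\begin{assumption}[Kernel and effective dimension]\label{ass.K}
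The space~$\HH'$ is a reproducing kernel Hilbert space of functions~$X\to Y$ with a measurable kernel. The adjoints~$K_x:Y\to\HH'$ of the evaluation maps satisfy~$\sup_x\norm{K_x}_{S_2}<\infty$. With the embedding~$I_\nu:\HH'\to\LL$ and~$T_\nu=I_\nu^*I_\nu$, we have for some~$0<b\le1$
\[
\mathcal N(\la):=\tr\big((T_\nu+\la I)^{-1}T_\nu\big)\le C\la^{-b},\qquad\la>0 .
\]
\end{assumption}
The last bound always holds with~$b=1$. Since~$\mathcal N(s_j(I_\nu)^2)\ge j/2$, it gives
\begin{equation}\label{sing}
s_j(I_\nu)\le Cj^{-1/(2b)} .
\end{equation}

\begin{assumption}[Forward operator]\label{ass.A}
The set~$\DD\subset\HH$ is open, and~$A:\DD\to\HH'$ is~$k$ times continuously Fr\'echet differentiable, where~$3\le k\le\infty$.
\end{assumption}

These three assumptions are in force throughout, and~$F=I_\nu A$. If~$A$ is smooth, or~\eqref{cse} is valid, only on a ball of some~$\HH_\theta$, one takes~$\HH_\theta$ as the base space. For~$r>d/2$ and~$0<s\le1$ we define
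\begin{equation}\label{gamma}
\beta=\frac rd+\frac1{2b},\qquad \gamma=\min\{k,\,2+\beta\},\qquad s_*=\frac{\gamma s-1}{\gamma-1}=s-\frac{1-s}{\gamma-1}.
\end{equation}
We write~$\gamma(r)$ and~$s_*(r)$ when~$r$ varies. For~$k=\infty$ we have~$\gamma(r)\to\infty$ and~$s_*(r)\to s$ as~$r\to\infty$.

Let~$\xi_j$ be independent standard normal variables. For~$r>d/2$ the series~$L^{-r}\xi=\sum_j\ell_j^{-r}\xi_je_j$ converges in~$\HH$ almost surely.

\begin{definition}[Null sets]
A subset of~$\HH$ is \emph{$r$-null} if it lies in a Borel set~$E$ with~$\PP(f_0+cL^{-r}\xi\in E)=0$ for all~$f_0\in\HH$ and~$c>0$. It is \emph{negligible} if it is $r$-null for every~$r>d/2$.
\end{definition}

Both classes are closed under countable unions. A Gaussian measure whose covariance dominates~$c^2L^{-2r}$ has the law of~$cL^{-r}\xi$ as a convolution factor, so it vanishes on $r$-null sets. In particular, an $r$-null set is $r'$-null for~$d/2<r'\le r$.

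The last assumption is needed only in Section~\ref{sec.rates}.
\begin{assumption}[Noise]\label{ass.noise}
The pairs~$(x_i,\varepsilon_i)$ are independent and identically distributed, with~$x_i\sim\nu$,~$\EE[\varepsilon_i\mid x_i]=0$ and~$\EE[\norm{\varepsilon_i}^2\mid x_i]\le\Sigma^2$.
\end{assumption}

\section{Stability analysis}\label{sec.stab}
In the following theorem the set~$Q$ is arbitrary, and the constant~$\alpha$ may depend on~$\fp$.

\begin{theorem}\label{thm.main}
Let~$p\ge0$,~$r>d/2$,~$1/\gamma<s\le1$ and~$Q\subset\DD$. Outside an $r$-null set, every~$\fp\in Q$ that satisfies the conditional stability estimate~\eqref{cse} also satisfies the link condition~\eqref{link} for every~$0<\sigma<s_*$.
\end{theorem}

The kernel enters this section only through~\eqref{sing}. Hence Theorems~\ref{thm.main} and~\ref{thm.equiv} also hold for a $C^k$ map~$F$ into any separable Hilbert space, with~$\beta=r/d$.

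The idea of the proof is as follows. By~\eqref{cse}, the unknown equals a Lipschitz function of the data up to a small error. In a direction where~$F'$ is nearly zero, this error must have a large derivative. A small function can have a large derivative along a vector field on a set of substantial measure only if the field has large divergence. We therefore bound the speed at which the nearly degenerate directions can turn.

Integration by parts against a variable matrix field is the device behind the van Trees inequality of Gill and Levit~\cite{GL}. Averaging over Gaussian circles goes back to Maurey and Pisier~\cite{Pi}, and Kane~\cite{Ka} combined it with a count of sign changes. The next lemma replaces such a count for operator-valued functions. Its proof uses the dyadic treatment of Hankel operators from~\cite{Pe}. The circle~$\TT$ carries normalized Lebesgue measure.

\begin{lemma}[Length of a curve of graphs]\label{lem.length}
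Let~$0<q<\infty$ and~$a=q/(1+q)$, and let~$k$ be an integer with~$(k-1)a>1$. Let~$\mathfrak X$ be a real Banach space,~$Z$ a real Hilbert space, and~$\iota:\mathfrak X\to\mathcal L(\RR^N,Z)$ a linear map with~$\norm{\iota g}_{S_q}\le\norm{g}$. For~$M_0\in\mathcal L(\RR^N,Z)$ and~$g\in C^{k-1}(\TT;\mathfrak X)$, let~$P(t)$ be the orthogonal projection of~$\RR^N\oplus Z$ onto the graph of~$M(t)=M_0+\iota g(t)$. Then
\[
\int_\TT\|\dot P(t)\|\,dt\le C\norm{g}_{C^{k-1}}^{a},
\]
where~$C$ depends only on~$q$ and~$k$.
\end{lemma}

\begin{proof}
Differentiating~$P^2=P$ shows that~$\dot P$ is off-diagonal, so~$\|\dot P\|=\|(I-P)\dot PP\|$. Differentiating~$P(h,Mh)=(h,Mh)$ gives~$\dot P(h,Mh)=(I-P)(0,\dot Mh)$. The orthogonal complement of the graph consists of the vectors~$(-M^*u,u)$. Therefore
\begin{equation}\label{speed}
\|\dot P\|=\sup\big\{\langle\dot Mh,u\rangle:\ \norm{h}^2+\norm{Mh}^2<1,\ \norm{u}^2+\norm{M^*u}^2<1\big\}\le\|\dot M\| .
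\end{equation}
By continuity and compactness, step functions attain this supremum up to an arbitrarily small error. It thus suffices to bound~$\int\langle\dot Mh,u\rangle\,dt$ for step functions~$h(t),u(t)$ such that~$\norm{h}$,~$\norm{Mh}$,~$\norm{u}$ and~$\norm{M^*u}$ are at most one.

We complexify the Hilbert spaces. Let~$H\varphi=\varphi h$ and~$U\varphi=\varphi u$ for~$\varphi\in L^2(\TT)$. On vector-valued functions, let~$\Pi_j$ be the projection onto the frequency~$j$, and let~$\Pi_+=\sum_{j\ge0}\Pi_j$. For a continuous function~$B$ with values in the operators from~$\mathbb C^N$ to~$Z$, acting by multiplication, put
\[
\Gamma_B=U^*(\Pi_+B-B\Pi_+)H:L^2(\TT)\to L^2(\TT).
\]
Then~$\Gamma_{M_0}=0$. Since~$H$,~$U$,~$MH$ and~$M^*U$ are contractions,
\begin{equation}\label{G.op}
\norm{\Gamma_M}\le2 .
\end{equation}

If~$B(t)=e^{ilt}B_l$, then
\begin{equation}\label{comm}
\Pi_+B-B\Pi_+=\sum_j(1_{j+l\ge0}-1_{j\ge0})B\Pi_j ,
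\end{equation}
and the coefficients in this sum add up to~$l$. The operator~$U^*B\Pi_jH$ has the kernel~$e^{ij(t-t')}\inner{B(t)h(t'),u(t)}$, a finite sum of products of a function of~$t$ and a function of~$t'$. Its trace is therefore~$\int\inner{Bh,u}dt$. By linearity, every trigonometric polynomial~$B$ satisfies
\begin{equation}\label{G.tr}
\tr\Gamma_B=-i\int_\TT\langle\dot Bh,u\rangle\,dt .
\end{equation}

Let~$B$ have degree at most~$n$, and put~$\Pi=\sum_{|j|\le n}\Pi_j$. By~\eqref{comm},
\[
\Gamma_B=(\Pi U)^*\big(\Pi_+\,\Pi B\Pi-\Pi B\Pi\,\Pi_+\big)(\Pi H).
\]
We have~$\norm{\Pi_jH}_{S_2}^2=\int\norm{h}^2dt\le1$. Hence~$\norm{\Pi H}_{S_2}^2\le2n+1$, and the same holds for~$U$. Averaging over~$3n+1$ equidistant points~$t_l$ integrates trigonometric polynomials of degree~$3n$ exactly. Thus~$\Pi B\Pi$ is the compression of~$\bigoplus_lB(t_l)$ by the normalized sampling maps, which are isometric on the range of~$\Pi$. This gives~$\norm{\Pi B\Pi}_{S_q}\le(3n+1)^{1/q}\sup_t\norm{B(t)}_{S_q}$. Since~$1/a=1/2+1/q+1/2$, Proposition~\ref{prop.std}(i) yields
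\begin{equation}\label{G.a}
\norm{\Gamma_B}_{S_a}^a\le2(3n+1)\sup_t\norm{B(t)}_{S_q}^a .
\end{equation}

Decompose~$g=\sum_{j\ge0}g_j$ as in Proposition~\ref{prop.std}(ii), which applies because~$k-1\ge2$. By~\eqref{G.a},
\[
\sum_j\norm{\Gamma_{\iota g_j}}_{S_a}^a\le C\sum_j2^{j(1-(k-1)a)}\norm{g}_{C^{k-1}}^a\le C\norm{g}_{C^{k-1}}^a .
\]
So~$\Gamma_M=\sum_j\Gamma_{\iota g_j}$ converges in~$S_a$, hence in~$S_1$, and~\eqref{G.tr} holds for~$B=M$. With~\eqref{G.op} we conclude that
\[
\Big|\int_\TT\langle\dot Mh,u\rangle\,dt\Big|\le\norm{\Gamma_M}_{S_1}\le\norm{\Gamma_M}^{1-a}\norm{\Gamma_M}_{S_a}^a\le C\norm{g}_{C^{k-1}}^a .\qedhere
\]
\end{proof}

Next we bound the probability that the linearization is unstable at one given scale.

\begin{proposition}\label{prop.gauss}
Let~$k<\infty$ and~$\DD=\HH$, and let the derivatives of~$A$ up to order~$k$ be bounded. Let~$E\subset\HH$ be a closed set such that
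\begin{equation}\label{pair}
\|f-\tilde f\|_{-p}\le\alpha\|F(f)-F(\tilde f)\|_\nu^s,\qquad f,\tilde f\in E ,
\end{equation}
where~$p\ge0$ and~$0<s\le1$. Fix~$r>d/2$,~$c>0$ and~$a_1>1/(\gamma-1)$. For~$N\ge1$ and~$0<\delta,\theta\le1$, let~$S$ be the open set of those~$f$ for which some~$h\in V_N$ satisfies
\[
\theta^{-2}\norm{h}_{-p}^2>c^{-2}\norm{h}_r^2+\delta^{-2}\norm{F'(f)h}_\nu^2 .
\]
Then
\[
\PP(f_0+cL^{-r}\xi\in E\cap S)\le C\theta^{-1}\delta^{s}\big(\delta^{-a_1}\log(2N)\big)^{1-s},
\]
where~$C$ does not depend on~$N$,~$\delta$,~$\theta$ or~$f_0$.
\end{proposition}

\begin{proof}
We condition on~$(\xi_j)_{j>N}$ and absorb these coordinates into~$f_0$. From now on~$\xi$ and~$\xi'$ are independent standard Gaussian vectors in~$\RR^N$. For~$z\in\RR^N$ put
\[
Jz=c\sum_{j\le N}\ell_j^{-r}z_je_j,\qquad G(z)=F(f_0+Jz),\qquad W=\operatorname{diag}(c\,\ell_j^{-p-r})_{j\le N}.
\]
Then~$|Wz|=\norm{Jz}_{-p}$ and~$|z|=c^{-1}\norm{Jz}_r$. We identify~$E$ and~$S$ with their preimages under~$z\mapsto f_0+Jz$, and we may assume that~$E$ is not empty. Let~$P(z)$ be the orthogonal projection of~$\RR^N\oplus\LL\oplus\RR^N$ onto the graph of
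\[
M(z)=\big(\delta^{-1}G'(z),\ \theta^{-1}W\big).
\]

\emph{Step 1: the mean speed of~$P$.} Choose~$q$ with~$1/q<\gamma-2$ such that~$a=q/(1+q)<a_1$. Then~$1/q<\beta$ and~$(k-1)a>1$. For~$B\in\mathfrak X:=\mathcal L(\HH,\HH')$, estimate~\eqref{sing} gives~$s_{2j-1}(I_\nu BJ)\le C\norm{B}j^{-\beta}$. Hence~$\norm{I_\nu BJ}_{S_q}\le C_0\norm{B}$ uniformly in~$N$.

Put~$z_t=\xi\cos t+\xi'\sin t$. We apply Lemma~\ref{lem.length} with
\[
\iota B=(C_0^{-1}I_\nu BJ,\,0),\qquad g(t)=C_0\delta^{-1}A'(f_0+Jz_t).
\]
The chain rule gives~$\norm{g}_{C^{k-1}}\le C\delta^{-1}(1+\norm{J\xi}+\norm{J\xi'})^{k-1}$. As~$r>d/2$, each moment of~$\norm{J\xi}$ is bounded uniformly in~$N$. For every~$t$, the pair~$(z_t,\dot z_t)$ has the law of~$(\xi,\xi')$. So the function~$v(z)=\EE\norm{\partial_{\xi'}P(z)}$ satisfies
\[
\EE\,v(\xi)=\EE\int_\TT\Big\|\frac{d}{dt}P(z_t)\Big\|\,dt\le C\delta^{-a}.
\]
By~\eqref{speed} we also have~$v\le C\delta^{-1}$ everywhere. Hence, for a fixed~$q_1>1$ close enough to one,
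\begin{equation}\label{v}
\big(\EE\,v(\xi)^{q_1}\big)^{1/q_1}\le C\delta^{-a_1}.
\end{equation}

\emph{Step 2: a field of unstable directions.} Define contractions~$P_1,P_2,P_3$ by~$P(0,0,w)=(P_1w,P_2w,P_3w)$. This vector lies in the graph, so
\begin{equation}\label{blocks}
G'P_1=\delta P_2,\qquad WP_1=\theta P_3 .
\end{equation}
The matrix~$P_3$ is a compression of~$P$, and so it is positive semidefinite. At a point of~$S$, the graph contains a unit vector whose third component~$w$ satisfies~$|w|^2>1/2$. Pairing~$(0,0,w)$ with this vector gives~$\inner{P_3w,w}=\norm{P(0,0,w)}^2\ge|w|^4$. Hence~$\norm{P_3}>1/2$ on~$S$.

Put~$\omega=4\log(2N)$ and define the~$N\times N$ matrix fields
\[
\Xi=\frac{e^{\omega P_3}}{\tr e^{\omega P_3}},\qquad V=P_1\Xi .
\]
Then~$\norm{V}_{S_1}\le\norm{\Xi}_{S_1}=1$, and~$P_3\Xi$ is positive semidefinite. Moreover,
\[
\omega\tr(P_3\Xi)=\log\tr e^{\omega P_3}+\tr(\Xi\log\Xi)\ge\omega\norm{P_3}-\log N .
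\]
It follows that
\begin{equation}\label{quarter}
\tr(P_3\Xi)\ge1/4\quad\text{on }S .
\end{equation}
For a directional derivative~$\partial$ we have~$\partial e^{\omega P_3}=\omega\int_0^1e^{t\omega P_3}(\partial P_3)e^{(1-t)\omega P_3}dt$. H\"older's inequality bounds its trace norm by~$\omega\norm{\partial P}\tr e^{\omega P_3}$. Thus~$\norm{\partial\Xi}_{S_1}\le2\omega\norm{\partial P}$ and~$\norm{\partial V}_{S_2}\le(1+2\omega)\norm{\partial P}$. By Proposition~\ref{prop.prob}(i),
\[
|\nabla V(z)|=\big(\EE\norm{\partial_{\xi'}V(z)}_{S_2}^2\big)^{1/2}\le C\omega\,v(z).
\]
Meyer's inequality, Proposition~\ref{prop.prob}(ii), together with~\eqref{v} now gives
\begin{equation}\label{div}
\EE|\Div V(\xi)|\le D:=C\delta^{-a_1}\log(2N).
\end{equation}

\emph{Step 3: an approximate Lipschitz inverse.} Let~$\eta=\delta/D$. Choose a maximal set~$E_0\subset E$ such that distinct points of~$E_0$ have images under~$G$ at distance at least~$\eta$. By~\eqref{pair}, the map~$G(z)\mapsto Wz$ is Lipschitz on~$G(E_0)$ with constant~$\alpha\eta^{s-1}$. Kirszbraun's theorem extends it to a map~$\Phi:\LL\to\RR^N$ with the same constant. Put~$\Psi=\Phi\circ G$.

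For each~$z\in E$ there is~$z'\in E_0$ with~$\norm{G(z)-G(z')}_\nu<\eta$. Therefore
\begin{equation}\label{approx}
|Wz-\Psi(z)|\le\rho:=2\alpha\eta^s,\qquad z\in E .
\end{equation}
The map~$\Psi$ is Lipschitz on~$\RR^N$, so it is differentiable almost everywhere. At such points~$|\Psi'w|\le\alpha\eta^{s-1}\norm{G'w}_\nu$ for all~$w$. By~\eqref{blocks},
\begin{equation}\label{psi}
\norm{\Psi'P_1}\le\alpha\eta^{s-1}\delta .
\end{equation}

\emph{Step 4: integration by parts.} Let~$R(w)=w(1+|w|^2/\rho^2)^{-1/2}$ on~$\RR^N$. Then~$|R|\le\rho$, the matrix~$R'(w)$ is symmetric with~$0\le R'(w)\le I$, and~$R'(w)\ge I/3$ for~$|w|\le\rho$. The map~$\Theta(z)=R(Wz-\Psi(z))$ is Lipschitz and bounded by~$\rho$. Below,~$R'$ is evaluated at~$Wz-\Psi(z)$. By~\eqref{blocks}, almost everywhere,
\[
\tr(\Theta'V)=\theta\tr(R'P_3\Xi)-\tr(R'\Psi'P_1\Xi).
\]
The first trace is nonnegative everywhere, since~$R'$ and~$P_3\Xi$ are positive semidefinite. On~$E\cap S$ it is at least~$1/12$, by~\eqref{quarter} and~\eqref{approx}. The second trace is bounded in absolute value by the right side of~\eqref{psi}. We take expectations and use~\eqref{ibp} and~\eqref{div}:
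\[
\frac{\theta}{12}\,\PP(\xi\in E\cap S)\le\alpha\eta^{s-1}\delta+\rho D=3\alpha\,\delta^sD^{1-s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
If~$k=\infty$, we replace~$k$ by an integer larger than~$2+\beta$, which leaves~$\gamma$ unchanged. Cover~$\DD$ by countably many open balls~$O$ such that the doubled ball lies in~$\DD$ and the derivatives of~$A$ up to order~$k$ are bounded on it. Fix one such ball and an integer~$\alpha$. It suffices to treat the set of~$\fp\in Q\cap O$ that satisfy~\eqref{cse} with this~$\alpha$.

Multiplying by a smooth radial cutoff, we obtain an operator on~$\HH$ that has bounded derivatives and equals~$A$ on~$O$. Estimate~\eqref{pair} holds on the set just described, and by continuity on its closure~$E$.

Fix~$0<\sigma<s_*$ and choose~$a_1>1/(\gamma-1)$ with~$\sigma<s-(1-s)a_1$. Fix also~$f_0$ and~$c$. We apply Proposition~\ref{prop.gauss} with
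\[
\delta=2^{-n},\qquad\theta=\delta^\sigma,\qquad N=\lceil\delta^{-d/r}\rceil,\qquad n=1,2,\dots
\]
The resulting probabilities are summable. By the Borel--Cantelli lemma, almost surely the point~$f=f_0+cL^{-r}\xi$ either lies outside~$E$ or lies in only finitely many of the sets~$S$.

In the second case, let~$h\in\HH_r$ and let~$h_N$ be its projection onto~$V_N$. Then~$\norm{h-h_N}\le C\delta\norm{h}_r$. Using~$f\notin S$ for~$h_N$, we obtain for all large~$n$
\[
\norm{h}_{-p}\le C\delta^\sigma\big(\norm{h}_r+\delta^{-1}\norm{F'(f)h}_\nu\big).
\]
With a larger constant depending on~$f$, this holds for all~$0<\delta\le1$. If~$\norm{F'(f)h}_\nu\le\norm{h}_r$, let~$\delta$ tend to the ratio of these norms to obtain~\eqref{link} at~$f$. Otherwise~\eqref{link} follows from~$\norm{h}_{-p}\le\norm{h}_r$.

The set where~\eqref{link} holds is a countable union of closed sets. Its complement in~$E$ is therefore Borel, and we have shown that it is $r$-null. Finally,~\eqref{link} for one exponent implies it for all smaller ones, so we may take the union over rational~$\sigma$.
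\end{proof}

The link condition is homogeneous in~$h$, unlike~\eqref{cse}. For this reason it improves under interpolation.

\begin{lemma}\label{lem.improve}
Suppose that~\eqref{link} holds at~$\fp$ with indices~$p\ge0$,~$r_0>0$ and~$0<\sigma\le1$. Let~$p_*\ge(p+(1-\sigma)r_0)/\sigma$. Then for every~$r\ge r_0$,
\begin{equation}\label{link2}
\norm{h}\le C\norm{F'(\fp)h}_\nu^{\frac r{r+p_*}}\norm{h}_r^{\frac{p_*}{r+p_*}},\qquad h\in\HH_r .
\end{equation}
\end{lemma}

\begin{proof}
Let~$\norm{h}_r=1$. Increasing~$p_*$ weakens the claim, so let~$\sigma p_*=p+(1-\sigma)r_0$. By~\eqref{interp},~$\norm{h}_{r_0}\le\norm{h}_{-p}^{(r-r_0)/(r+p)}$. Inserting this into~\eqref{link} gives
\[
\norm{h}_{-p}^{\sigma(r+p_*)/(r+p)}\le C\norm{F'(\fp)h}_\nu^\sigma .
\]
It remains to use~$\norm{h}\le\norm{h}_{-p}^{r/(r+p)}$.
\end{proof}

\begin{theorem}\label{thm.equiv}
Let~$k=\infty$. For all~$\fp\in\DD$ outside a negligible set, the following statements are equivalent.
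\begin{enumerate}[(a)]
\item There are~$p,r\ge0$,~$0<s\le1$ and~$\alpha,\varrho>0$ such that
\[
\norm{h}_{-p}\le\alpha\norm{F(\fp+h)-F(\fp)}_\nu^s\qquad\text{for }\norm{h}_r\le\varrho .
\]
\item There are~$a,c>0$ such that~$\|F'(\fp)h\|_\nu\ge cN^{-a}\norm{h}$ for all~$N$ and all~$h\in V_N$.
\item There is~$p_*>0$ such that, for every sufficiently large~$r$ and some~$C,\varrho>0$,
\[
\norm{h}\le C\norm{F(\fp+h)-F(\fp)}_\nu^{\frac r{r+p_*}}\norm{h}_r^{\frac{p_*}{r+p_*}}\qquad\text{for }\norm{h}_r\le\varrho .
\]
\end{enumerate}
\end{theorem}

The new implication is (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) holds at every point and is the argument of~\cite{SU}.

\begin{proof}
(a)$\Rightarrow$(b). Let~$E_n$ be the set of points at distance more than~$1/n$ from~$\HH\setminus\DD$ that satisfy (a) with~$p=r=\alpha=n$ and~$s=\varrho=1/n$. Every point satisfying (a) lies in some~$E_n$. The set~$E_n$ and the set defined by (b) are Borel.

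Take any~$r>n+d/2$ with~$\gamma(r)>n$, and fix~$f_0$ and~$c$. Almost surely~$f_0+cL^{-r}\xi$ lies in~$f_0+\HH_n$. Cover this affine space by countably many sets~$O$ of $\HH_n$-diameter at most~$1/n$. Every point of~$Q=E_n\cap O$ satisfies~\eqref{cse} on~$Q$. By Theorem~\ref{thm.main}, the link condition holds with some~$\sigma>0$ at almost every point of~$E_n$ for the law of~$f_0+cL^{-r}\xi$.

The link condition implies (b), because~$\norm{h}_{-p}\ge\ell_N^{-p}\norm{h}$ and~$\norm{h}_r\le\ell_N^r\norm{h}$ on~$V_N$. So the part of~$E_n$ where (b) fails is $r$-null for all large~$r$, and hence negligible.

(b)$\Rightarrow$(c). Put~$B=F'(\fp)$ and fix~$r_0>ad$. Projecting~$h$ onto~$V_N$ gives
\[
\norm{h}\le CN^a\big(\norm{Bh}_\nu+N^{-r_0/d}\norm{h}_{r_0}\big).
\]
Optimizing over~$N$ yields~\eqref{link} with indices~$0$,~$r_0$ and~$\sigma=1-ad/r_0$. Lemma~\ref{lem.improve} then gives~\eqref{link2}. For~$r\ge\max\{r_0,p_*\}$ this implies~$\norm{h}^2\le C\norm{Bh}_\nu\norm{h}_r$. If~$\norm{h}_r$ is small, Taylor's formula therefore gives
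\[
\norm{F(\fp+h)-F(\fp)-Bh}_\nu\le C\norm{h}^2\le\tfrac12\norm{Bh}_\nu ,
\]
and (c) follows from~\eqref{link2}.

The implication (c)$\Rightarrow$(a) is immediate.
\end{proof}

We now turn to the sharpness of Theorem~\ref{thm.main}. Let~$\ell_j=j^{1/d}$ and~$0<b<1$. Let~$\nu$ be uniform on~$[0,1]$, and let~$(\phi_j)$ be the real trigonometric basis. Let~$\HH'$ have the orthonormal basis~$(j^{-1/(2b)}\phi_j)$. Then Assumptions~\ref{ass.L} and~\ref{ass.K} hold. We consider operators
\[
A(f)=\sum_jA_j(f_j)\,j^{-1/(2b)}\phi_j,\qquad f_j=\inner{f,e_j}.
\]

\begin{proposition}\label{prop.sharp}
Let~$r>d/2$.
\begin{enumerate}[(i)]
\item Let~$3\le k<\infty$,~$0<s<1$ and~$\max\{0,\frac{ks-1}{k-1}\}<\sigma\le1$. There are~$p>0$ and~$A\in C^k$ such that~\eqref{pair} holds on every ball of~$\HH$, while~\eqref{link} fails almost surely at~$L^{-r}\xi$. If~$s<1/k$, then~$A$ can be chosen so that~$A'(L^{-r}\xi)$ almost surely has an infinite-dimensional kernel.
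\item Let~$A_j(t)=t^3$ and~$p>p_0:=\frac d3(1+\frac1{2b})$. Then~\eqref{pair} holds on~$\HH$ with~$s=1/3$. Almost surely,~\eqref{link} at~$L^{-r}\xi$ requires
\begin{equation}\label{cubic}
\sigma\le\frac{p+r}{3r+2d+d/(2b)} .
\end{equation}
Moreover, statement (b) of Theorem~\ref{thm.equiv} holds only on a meagre set.
\end{enumerate}
\end{proposition}

\begin{proof}
Write~$\Delta=\|F(f)-F(\tilde f)\|_\nu$.

(i) If~$s<1/k$, put~$k'=1/s$. Otherwise take~$k'>k$ close to~$k$. In both cases we can arrange that~$s'=(k's-1)/(k'-1)$ satisfies~$0\le s'<\sigma$. Let~$\psi\ge0$ be a nonzero smooth function supported in~$[-1,1]$, and put~$w_i=2^{-i}/(10i^2)$. Define~$\chi$ by~$\chi(0)=0$ and
\[
\chi'(t)=\sum_{i\ge1}i^{-2}w_i^{k-1}\sum_{l\in\mathbb Z}\psi\big((t-l2^{-i})/w_i\big).
\]
Then~$\chi\in C^k$, with bounded derivatives of orders~$1$ to~$k$. Since~$\sum_i2^{i+1}w_i<1$, the function~$\chi'$ vanishes on a set of positive measure. Every interval of length~$2^{1-i}$ contains a whole bump of level~$i$, whose integral is of order~$i^{-2}w_i^k$. Hence
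\[
\chi(t+u)-\chi(t)\ge c\min\{u^{k'},u\},\qquad u>0 .
\]

Let~$\delta_j=j^{-n}$ with~$n$ large; if~$s<1/k$, let~$\delta_j=0$ instead. Put
\[
A_j(t)=j^{-2}\ell_j^{-rk}\big(\chi(\ell_j^rt)+\delta_j\ell_j^rt\big).
\]
The derivatives of~$A_j$ of orders~$1$ to~$k$ are uniformly~$O(j^{-2})$, so~$A\in C^k$. With~$u=\ell_j^r|f_j-\tilde f_j|$ and~$c_0=2+rk/d+1/(2b)$, we have
\[
\min\{u^{k'},u\}+\delta_ju\le Cj^{c_0}\Delta .
\]
A sum dominates a weighted geometric mean of its terms, so~$u^{k'}+\delta_ju\ge u^{1/s}j^{-ns'/s}$. Since~$\Delta$ is bounded on each ball, both cases~$u\le1$ and~$u>1$ give~$u\le Cj^{c_0+ns'}\Delta^s$. Thus~\eqref{pair} holds with~$p=d(c_0+ns'+1)$.

Almost surely~$\chi'(\xi_j)=0$ for infinitely many~$j$. For these indices,~$\|F'(L^{-r}\xi)e_j\|_\nu\le\delta_j$. This settles the case~$s<1/k$. In the other case, testing~\eqref{link} with these~$e_j$ gives~$n\sigma\le c_0+ns'+1+r/d$, which is false for large~$n$.

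(ii) The operator is a continuous cubic polynomial. We have~$|t^3-\tilde t^3|\ge|t-\tilde t|^3/4$, so H\"older's inequality gives
\[
\|f-\tilde f\|_{-p}^2\le(16\Delta^2)^{1/3}\Big(\sum_jj^{1/(2b)-3p/d}\Big)^{2/3},
\]
and the series converges. By the second Borel--Cantelli lemma,~$|\xi_j|\le1/j$ infinitely often. For these indices~$\|F'(L^{-r}\xi)e_j\|_\nu\le3j^{-2-2r/d-1/(2b)}$, and testing~\eqref{link} with~$e_j$ gives~\eqref{cubic}. Finally, (b) implies that~$|\fp_j|\ge n^{-1}j^{-n}$ for some~$n$ and all~$j$. For each~$n$ this condition defines a closed set without interior.
\end{proof}

By part~(i), if~$k\le2+\beta$ then~$s_*$ is the best exponent valid for all~$p$. For the cubic operator, Theorem~\ref{thm.main} loses~$s-s_*=2/(3(1+\beta))$, and~\eqref{cubic} with~$p$ near~$p_0$ forces a loss of at least~$1/(9(1+\beta))$. So the dependence on~$\beta$ has the right order. We do not know whether the value~$2+\beta$ in~\eqref{gamma} is exact. The cubic operator also shows that measure cannot be replaced by Baire category.

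\section{Explicit rates under source condition}\label{sec.rates}
We return to the estimator~\eqref{tik}. Put
\[
\zeta=\frac1m\sum_{i=1}^mK_{x_i}\varepsilon_i,\qquad\tx=\frac1m\sum_{i=1}^mK_{x_i}K_{x_i}^*,\qquad B=F'(\fp),\qquad h_0=\fp-\fbar .
\]
For~$h_0\in\HH_r$, let~$\hl\in\HH_r$ be the solution of
\begin{equation}\label{hlin}
\inner{B\hl,Bw}_\nu+\la\inner{\hl+h_0,w}_r=\inner{\zeta,A'(\fp)w}_{\HH'},\qquad w\in\HH_r .
\end{equation}
This is the Tikhonov error for the problem linearized at~$\fp$, with~$T_\nu$ in place of~$\tx$. It is an affine function of the noise.

\begin{theorem}\label{thm.tik}
Let Assumption~\ref{ass.noise} hold. Let~$Q\subset\DD$ be closed in~$\HH$, with~$A$ bounded on~$Q$. Let~$p\ge0$,~$r_0>d/2$ and~$1/\gamma(r_0)<s\le1$, and fix
\[
p_*>\frac{p+(1-s_*(r_0))\,r_0}{s_*(r_0)} .
\]
Outside an $r_0$-null set, every interior point~$\fp$ of~$Q$ that satisfies~\eqref{cse} has the following property. Suppose that
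\[
\fp-\fbar\in\HH_r,\qquad r>\max\Big\{r_0,\ \frac{p+2p_*}{s},\ 5p_*+\frac d2\Big\},\qquad\la=m^{-\frac{2(r+p_*)}{2r+2p_*+d}} .
\]
Then the minimizers in~\eqref{tik} satisfy
\[
\norm{\fz-\fp}=O_{\PP}\Big(m^{-\frac{r}{2r+2p_*+d}}\Big),\qquad\norm{\fz-\fp-\hl}=o_{\PP}\big(m^{-1/2}\big).
\]
\end{theorem}

\begin{proof}
Minimizers exist because~$\HH_r$ embeds compactly in~$\HH$. Put
\[
\Lambda=m^{1/(2r+2p_*+d)},\qquad\kappa=\Lambda^{p_*},\qquad[w]^2=\norm{Bw}_\nu^2+\la\norm{w}_r^2 .
\]
Then~$\kappa\sqrt\la=\Lambda^{-r}$ and~$m^{-1}\le\la\le m^{-1/2}$. We exclude the null set of Theorem~\ref{thm.main} for the index~$r_0$. Lemma~\ref{lem.improve} then gives~\eqref{link2}, and hence
\begin{equation}\label{coerc}
\norm{w}\le C\kappa[w],\qquad w\in\HH_r .
\end{equation}

We write~$\lesssim$ for an inequality up to a factor that is bounded in probability. Put~$h=\fz-\fp$ and~$u=A(\fz)-A(\fp)$. Comparing the functional in~\eqref{tik} at~$\fz$ and at~$\fp$ gives
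\[
\inner{\tx u,u}-2\inner{\zeta,u}+\la\norm{h+h_0}_r^2\le\la\norm{h_0}_r^2 .
\]
Since~$\norm{u}_{\HH'}$ is bounded, Proposition~\ref{prop.prob}(iii) turns this into
\begin{equation}\label{basic}
\norm{u}_\nu^2+\la\norm{h}_r^2\lesssim m^{-1/2}\norm{u}_{\HH'}+\la .
\end{equation}

\emph{Localization.} By~\eqref{basic},~$\norm{u}_\nu\lesssim m^{-1/4}$ and~$\norm{h}_r\lesssim m^{1/4}$. Then~\eqref{cse} and~\eqref{interp} give
\[
\norm{h}\lesssim m^{-\frac{sr-p}{4(r+p)}} .
\]
Because~$sr-p>2p_*$ and~$p_*\ge p$, it follows that~$\kappa\norm{h}\to0$ in probability. We may thus work on the event that~$\fz$ lies in a small open ball around~$\fp$ inside~$Q$, on which~$A'$ and~$A''$ are bounded.

\emph{A preliminary rate.} Taylor's formula gives
\[
[h]\le\norm{u}_\nu+\sqrt\la\norm{h}_r+C\norm{h}^2 .
\]
By~\eqref{coerc}, the last term is at most~$C\kappa\norm{h}[h]$. It can be absorbed into the left side with probability tending to one. Also~$\norm{u}_{\HH'}\le C\norm{h}\le C\kappa[h]$. So~\eqref{basic} gives~$[h]^2\lesssim m^{-1/2}\kappa[h]+\la$. Hence~$[h]\lesssim\kappa\sqrt\la=\Lambda^{-r}$ and~$\norm{h}\lesssim\kappa\Lambda^{-r}$.

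\emph{Linearization.} The first-order condition at~$\fz$ reads
\[
\inner{\tx u-\zeta,A'(\fz)w}_{\HH'}+\la\inner{h+h_0,w}_r=0,\qquad w\in\HH_r .
\]
In the first term we replace~$A'(\fz)$ by~$A'(\fp)$, then~$u$ by~$A'(\fp)h$, and then~$\tx$ by~$T_\nu$. The total error is
\[
\lesssim\big(\norm{h}^2+m^{-1/2}\norm{h}\big)\norm{w}\lesssim\kappa^2\Lambda^{-2r}\norm{w}.
\]
Subtracting~\eqref{hlin} and taking~$w=h-\hl$ gives~$[w]^2\lesssim\kappa^2\Lambda^{-2r}\norm{w}$. By~\eqref{coerc},
\[
\norm{h-\hl}\lesssim\kappa^4\Lambda^{-2r}=o(m^{-1/2}),
\]
where the last step uses~$r>5p_*+d/2$.

\emph{The linear error.} Put~$\mathcal G=B^*B+\la L^{2r}$. Then~$\hl=\mathcal G^{-1}A'(\fp)^*\zeta+h_1$, where~$h_1$ solves~\eqref{hlin} with~$\zeta=0$. Testing that equation with~$h_1$ gives~$[h_1]\le\sqrt\la\norm{h_0}_r$, so~$\norm{h_1}\le C\Lambda^{-r}$.

The covariance of~$A'(\fp)^*\zeta$ is at most~$\Sigma^2m^{-1}B^*B$. Moreover~$\mathcal G\ge B^*B$ and~$\mathcal G\ge\la L^{2r}$, and~\eqref{coerc} gives~$\mathcal G\ge c\kappa^{-2}I$. Therefore
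\[
\EE\norm{\mathcal G^{-1}A'(\fp)^*\zeta}^2\le\frac{\Sigma^2}m\tr\mathcal G^{-1}\le\frac{C\kappa^2}m\sum_j\min\{1,(\Lambda/\ell_j)^{2r}\}\le\frac{C\kappa^2\Lambda^d}m=C\Lambda^{-2r}.
\]
This proves both assertions.
\end{proof}

For~$k=\infty$, every~$s\in(0,1]$ is admissible once~$r_0$ is large enough. The exceptional set does not depend on~$r$ or~$\fbar$, and its translates are again $r_0$-null. So for each fixed perturbation~$h_0\in\HH_r$, the point~$\fbar+h_0$ is non-exceptional for almost every background~$\fbar$. The rate is the usual one for a linear problem of ill-posedness degree~$p_*$, and its exponent tends to~$1/2$ as~$r\to\infty$. The exponents obtained from~\eqref{cse} in~\cite[Section~4]{Ab} all lie below~$s/2$.

We next show that the linearization limits every method. Fix~$p\ge0$ and~$r>d/2$. Let~$\sigma(f)$ be the supremum of the exponents~$\sigma\in[0,1]$ for which~\eqref{link} holds at~$f$. Let~$\PP_f$ be the law of the data when the true solution is~$f$.

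\begin{theorem}\label{thm.lower}
Let~$Y=\RR$, and let the noise be~$N(0,\Sigma^2)$ with~$\Sigma>0$, independent of the inputs. For every sequence of estimators~$\tilde f_m$ there is an $r$-null set such that, for all~$f\in\DD$ outside it and all~$0<s\le1$,
\[
\|\tilde f_m-f\|_{-p}=O_{\PP_f}\big(m^{-s/2}\big)\qquad\Longrightarrow\qquad s\le\sigma(f)+\frac{1-\sigma(f)}{\gamma}.
\]
\end{theorem}

\begin{proof}
It suffices to treat rational~$s>1/\gamma$. Let~$Q_n$ be the set of~$f\in\DD$ with~$\norm{f}\le n$ and
\[
\PP_f\big(\|\tilde f_m-f\|_{-p}\le nm^{-s/2}\big)\ge3/4\qquad\text{for all }m\ge1 .
\]
Every~$f$ at which the rate is attained lies in some~$Q_n$.

Let~$f,g\in Q_n$ and~$\Delta=\norm{F(f)-F(g)}_\nu$. The Kullback--Leibler divergence between the two laws of~$m$ observations is~$m\Delta^2/(2\Sigma^2)$. If~$4m\Delta^2\le\Sigma^2$, Pinsker's inequality bounds their total variation distance by~$1/4$. The two events in the definition of~$Q_n$ then intersect, and so~$\norm{f-g}_{-p}\le2nm^{-s/2}$.

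We take the largest such~$m$, or let~$m\to\infty$ if~$\Delta=0$. If there is no such~$m$, we use~$\norm{f-g}_{-p}\le2n$. In each case~$\norm{f-g}_{-p}\le C_n\Delta^s$. Theorem~\ref{thm.main} with~$Q=Q_n$ gives~$\sigma(f)\ge s_*$ outside an $r$-null set. This is the claimed inequality.
\end{proof}

An exceptional set is unavoidable here, as a constant estimator shows. The theorem is an analogue for rates of Le Cam's result~\cite{LC} that superefficiency is confined to null sets.

\begin{corollary}\label{cor.log}
Let~$k=\infty$, and let the noise be as in Theorem~\ref{thm.lower}. For every sequence of estimators, the points at which it converges at an algebraic rate in~$\HH_{-p}$ although Theorem~\ref{thm.equiv}(b) fails form a negligible set.

If~$\mathcal N(\la)=O(\log(1/\la))$ as~$\la\to0$, then both conditional H\"older stability in the sense of Theorem~\ref{thm.equiv}(a) and algebraic convergence are confined to negligible sets.
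\end{corollary}

\begin{proof}
If (b) fails at~$f$, then~$\sigma(f)=0$ for every~$r$. For fixed~$s>0$, Theorem~\ref{thm.lower} shows that the points of this kind at which the rate~$m^{-s/2}$ is attained form an $r$-null set as soon as~$\gamma(r)>1/s$. This proves the first claim. Statement (b) implies~$s_N(I_\nu)\ge cN^{-a}$. Under logarithmic decay,~\eqref{sing} holds for every~$b>0$, so (b) fails everywhere. The second claim follows from the first and from Theorem~\ref{thm.equiv}.
\end{proof}

We close with the scope of these results. For a smooth operator, a H\"older conditional stability estimate contains a link condition at almost every point. This link condition yields faster rates than the estimate does directly, and it is necessary almost everywhere for any algebraic rate. The statements are not uniform in~$\fp$ and say nothing about a prescribed point. We do not claim that~$p_*$ is optimal, and logarithmic stability estimates are not covered.

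In Theorem~\ref{thm.tik} it is essential that smoothness is imposed on~$\fp-\fbar$, while~$\fp$ is typical for a rougher measure. For the cubic operator,~\eqref{cubic} and Theorem~\ref{thm.lower} show that at~$\fp=L^{-r}\xi$ every estimator almost surely has rate exponent at most~$1/6+O(1/r)$. For the same operator, Theorem~\ref{thm.tik} gives the exponent~$1/2-O(1/r)$ for perturbations in~$\HH_r$ of almost every known background.

\appendix
\section{Operator and probabilistic bounds}
For the Schatten class inequalities below see~\cite{Mc}. The second statement is Jackson's theorem for de la Vall\'ee Poussin means, whose proof by convolution applies to Banach-valued functions.

\begin{proposition}\label{prop.std}
\begin{enumerate}[(i)]
\item We have~$s_{2j-1}(BB')\le s_j(B)s_j(B')$. For positive exponents with~$1/a=1/q+1/q'$, we have~$\norm{BB'}_{S_a}\le\norm{B}_{S_q}\norm{B'}_{S_{q'}}$. For~$0<a\le1$, the functional~$\norm{\cdot}_{S_a}^a$ is subadditive.
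\item Let~$n\ge2$. Every~$g\in C^n(\TT;\mathfrak X)$ is the sum, convergent in~$C^1$, of trigonometric polynomials~$g_j$,~$j\ge0$, of degree at most~$2^{j+1}$ with~$\sup_t\norm{g_j(t)}\le C_n2^{-jn}\norm{g}_{C^n}$.
\end{enumerate}
\end{proposition}

Let~$V$ be a bounded~$N\times N$ matrix field on~$\RR^N$ with bounded continuous first derivatives. We put
\[
|\nabla V|^2=\sum_l\norm{\partial_lV}_{S_2}^2,\qquad(\Div V)_i(z)=\sum_j\big(z_jV_{ji}(z)-\partial_jV_{ji}(z)\big).
\]
For a standard Gaussian vector~$\xi$ and a bounded Lipschitz map~$\Theta:\RR^N\to\RR^N$, integration by parts gives
\begin{equation}\label{ibp}
\EE\tr\big(\Theta'(\xi)V(\xi)\big)=\EE\inner{\Theta(\xi),\Div V(\xi)}.
\end{equation}

\begin{proposition}\label{prop.prob}
\begin{enumerate}[(i)]
\item A centred Gaussian vector~$g$ in a Hilbert space satisfies~$\EE\norm{g}^2\le3(\EE\norm{g})^2$.
\item For~$1<q<\infty$ there is a constant~$C_q$, independent of~$N$, such that
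\[
\EE|\Div V(\xi)|^q\le C_q\big(\EE\norm{V(\xi)}_{S_2}^q+\EE|\nabla V(\xi)|^q\big).
\]
\item Under Assumptions~\ref{ass.K} and~\ref{ass.noise}, the vector~$\zeta$ is centred with covariance at most~$\Sigma^2m^{-1}T_\nu$, and~$\EE\norm{\zeta}_{\HH'}^2+\EE\norm{\tx-T_\nu}_{S_2}^2\le C/m$.
\end{enumerate}
\end{proposition}

Part~(i) follows from~$\EE\norm{g}^4\le3(\EE\norm{g}^2)^2$ and H\"older's inequality. Part~(ii) is Meyer's inequality for the divergence of Hilbert space valued fields~\cite[Section~1.5]{Nu}. Applying it in~$\ell^2$ gives one constant for all~$N$. Part~(iii) is the variance formula for means of independent vectors.

\end{document}
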